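\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{asmp}{Assumption}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\ec}{\overline{e^c}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qv}[1]{\langle #1\rangle}

\title{Which Relative Arbitrages Survive Competition?\\ A Curvature Threshold in a Mean Field Game\\ with Volatility Damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the relative arbitrage mean field game of Yang and Ichiba as the crowd of investors becomes large relative to the market. There are $n\ge3$ stocks. The covariance of the market weights is a function of the crowd's active position, and in the direction of that position it decays like a power $\gamma\in(0,1)$ of its size. The drift keeps the weights positive. Under a necessary condition on preferences, we show that there is exactly one equilibrium for every horizon and every crowd size, and that in it every investor beats the market with probability one. We then prove a sharp transition at a horizon $T^*$, the arrival time of a curvature flow of the simplex. Below $T^*$ the total profit of the crowd converges to a finite capacity, so the individual excess return vanishes. Above $T^*$ the total capital that the crowd needs stays bounded, so the individual return diverges. If the limiting covariance is even in the position, $T^*$ is exactly the horizon beyond which relative arbitrage exists in every market with covariance in the closed convex hull of the model's covariances. For three stocks and isotropic damping it is the horizon of Larsson and Ruf.
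\end{abstract}

\section{Introduction}

We consider a continuum of money managers who try to beat the market and each other with probability one. Stochastic Portfolio Theory \cite{F} shows that such relative arbitrage is possible in sufficiently volatile markets, as long as trading has no effect on prices. The standard objection is that an opportunity known to everybody should be traded away. Yang and Ichiba \cite{YI,IY} introduced a game in which this objection can be examined. Each investor superhedges a benchmark made of the market and the average wealth, and the market coefficients respond to the aggregate holdings. They describe the equilibrium as a fixed point and give a contraction condition for its uniqueness. This leaves open how much of the arbitrage remains when the crowd is large.

In this work we answer that question for markets in which the crowd damps the volatility of its own position. We assume that the covariance of the market weights depends only on the aggregate active position $q$. It decays like $|q|^{-\gamma}$ in the direction of $q$, with $0<\gamma<1$, and has a nondegenerate limit in the other directions. The size of the population and the strength of peer competition enter through one number $\Lambda$, the terminal wealth of the crowd. Under Assumptions \ref{as:a}--\ref{as:c} below we prove three results.

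First, the equilibrium exists and is unique, with no smallness condition and with no Markov restriction on strategies (Theorem \ref{thm:eq}). Relative arbitrage is present in it over every horizon.

Second, as $\Lambda\to\infty$ there is a transition at a horizon $T^*(x)\in(0,\infty)$ that depends on the initial weights $x$. Our main result, Theorem \ref{thm:main}, states that the initial wealth $g_\Lambda(T,x)$ of the crowd satisfies
\[
g_\Lambda(T,x)=\begin{cases}\Lambda-\mathrm{Cap}(T,x)+o(1),&T<T^*(x),\\ \mathrm{Cost}(T,x)+o(1),&T>T^*(x),\end{cases}
\]
where Cap and Cost are finite and positive. Competition therefore dilutes short-term arbitrage and amplifies long-term arbitrage. The threshold is the time at which a curvature flow started from the boundary of the simplex reaches $x$. It does not depend on the drift, the preferences or $\gamma$.

Third, if the limiting covariance is even in $q$, then $T^*(x)$ is the sharp horizon for relative arbitrage over all markets whose covariance lies in the closed convex hull of those of the model (Theorem \ref{thm:free}). Away from the critical horizon, the arbitrage thus survives competition exactly when it is model-free in this sense. The following diagram shows how the results fit together.
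\[
\begin{array}{ccc}
\text{Mean field equilibrium}&\xleftrightarrow{\text{Theorem \ref{thm:eq}}}&\text{Quasilinear Dirichlet problem}\\[4pt]
&&\Big\downarrow\ \text{\scriptsize $\Lambda\to\infty$, Theorem \ref{thm:main}}\\[8pt]
\text{Model-free horizon}&\xleftrightarrow{\text{Theorem \ref{thm:free}}}&\text{Curvature flow of the simplex}
\end{array}
\]

\subsection{Related work}

\noindent\textbf{Relative arbitrage and sharp horizons.} Fernholz and Karatzas \cite{FK} identify the optimal arbitrage of a single investor with a survival probability under an auxiliary measure, and we use this idea. Fernholz, Karatzas and Ruf \cite{FKR} construct degenerate volatile markets without short-term arbitrage. Larsson and Ruf \cite{LR} discovered that the worst-case horizon is the arrival time of a curvature flow. Lai, Shkolnikov and Soner \cite{LSS} obtain such a description under eigenvalue bounds. In these papers the volatility is given, or is chosen to be the worst possible. Here the worst-case horizon arises from the equilibrium behavior of the arbitrageurs.

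\medskip\noindent\textbf{Games and price impact.} The game is that of \cite{YI}, and its finite-player version is in \cite{IY}. Unlike \cite{YI}, we do not confine portfolios to a compact set, and we assume no dynamics for the aggregate holdings. Itkin \cite{I} gives sufficient conditions for relative arbitrage by one investor with price impact. A different superhedging mean field game appears in \cite{BHT}. Hedging with position-dependent coefficients goes back to \cite{CM}, and our uniqueness proof adapts the verification step of \cite{MPY} to singular data. The idea that active management has a finite capacity is familiar from \cite{BG}.

\medskip\noindent\textbf{Curvature flows.} We rely on the level set theory of \cite{CGG,ES,G}. Evans and Spruck \cite{ES} approximate the level set flow by steep graphs. S\'aez and Schn\"urer \cite{SS} relate it to the domains of complete graphs moving by mean curvature. Both concern the value $\gamma=2$ in our Example \ref{ex:iso}, which is outside our range (see Remark \ref{rem:two}). Our gradient bound uses the two-point method of Kruzhkov, in the form given by Andrews and Clutterbuck \cite{AC}.

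\subsection{Organization}
Section \ref{s:model} describes the market. Section \ref{s:ra} treats the problem of one investor and the equation for the wealth of the crowd. Section \ref{s:mfg} solves the game, and Section \ref{s:limit} contains the large-crowd results. Section \ref{s:disc} discusses their scope. All proofs are in Appendix \ref{s:proofs}.

\subsection{Notations}
Throughout, $n\ge3$, $\Delta=\{x\in(0,1)^n:\sum_ix_i=1\}$ and $E=\{q\in\mathbb R^n:\sum_iq_i=0\}$. Functions of $x$ are defined on subsets of the affine hull of $\Delta$. Gradients belong to $E$, and matrices act on $E$. A prime denotes transposition, and $A:M=\tr(AM)$. The letter $C$ denotes finite constants that may change from line to line.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Notation}&\textbf{Description}&\textbf{Defined in}\\
\midrule
$m$, $q$&Market weights, active position of the crowd&Section \ref{s:model}\\
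$a$, $a_\infty$, $\gamma$&Covariance, its limit, damping exponent&Assumption \ref{as:a}\\
$\theta$, $L$&Market price of risk, deflator&Definition \ref{def:mkt}\\
$\mathcal V$, $\Lambda$&Benchmark, terminal wealth of the crowd&Section \ref{s:bench}\\
$g$, $h=\Lambda-g$&Initial wealth and profit of the crowd&Section \ref{s:pde}\\
$v$, $T^*$&Level set function, critical horizon&Section \ref{s:flow}\\
\bottomrule
\end{tabular}
\end{center}

\section{The Market Model}\label{s:model}

\subsection{Capitalizations and investors}
Fix a horizon $T>0$. Let $B$ be a standard Brownian motion in $E$, with augmented filtration $\mathbb F$. The stocks have capitalizations $X_1,\dots,X_n$, with total $X$ and weights $m_i=X_i/X$. Investors are fully invested in stocks, and wealth is measured in units of $X$. Hence only the weights matter.

\begin{definition}[Investment strategy]
An admissible strategy consists of a number $V(0)$ and an $E$-valued, progressively measurable, $m$-integrable process $\xi$ such that $V=V(0)+\int_0^\cdot\xi\cdot dm\ge0$. The investor owns the fraction $\xi_i+V-\xi\cdot m$ of firm $i$. We call $\xi$ the active position. It vanishes for the market portfolio.
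\end{definition}

Each investor has a preference $c\in\mathbb R$, drawn independently of $B$, and uses a strategy $(V^c,\xi^c)$ that is jointly measurable in $c$. A bar denotes the average over the law of $c$, that is, the conditional expectation given the common noise. We suppose that $\ec<\infty$.

\subsection{Interacting market system}
The market responds to $q=\rho\,\overline{\xi^c}$, where $\rho>0$ is the size of the population relative to the depth of the market. In terms of the trading volumes $\mathcal Z_i$ of \cite{YI}, $q$ is $\rho$ times the projection of $(\mathcal Z_i/X_i)_{i\le n}$ on $E$.

\begin{definition}[Market system]\label{def:mkt}
A market system started at $x\in\Delta$ consists of a progressively measurable $E$-valued process $q$ and a continuous adapted $\Delta$-valued process $m$ on $[0,T]$ such that
\begin{equation}\label{sde}
dm=b(m,q)\,dt+a(q)^{1/2}dB,\qquad m(0)=x,
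\end{equation}
and $\int_0^T|\theta|^2dt<\infty$ a.s., where $\theta=a(q)^{-1/2}b(m,q)$. Its deflator is given by $dL=-L\,\theta\cdot dB$, $L(0)=1$.
\end{definition}

\begin{asmp}[Volatility damping]\label{as:a}
The function $a$ is smooth, with values in the symmetric matrices. There are $\gamma\in(0,1)$ and $\underline a,\overline a>0$ such that
\[
\underline a\,(1+|q|)^{-\gamma}I\le a(q)\le\overline a\,I .
\]
As $s\to\infty$, uniformly over unit vectors $\nu\in E$,
\[
a(s\nu)\to a_\infty(\nu),\qquad s^\gamma\,\nu'a(s\nu)\nu\to k(\nu)\in(0,\infty),
\]
and the kernel of $a_\infty(\nu)$ is $\mathbb R\nu$.
\end{asmp}

\begin{asmp}[Positive weights]\label{as:b}
The drift $b:\Delta\times E\to E$ is locally Lipschitz. It is bounded, uniformly in $q$, on compact subsets of $\Delta$. There is $W\in C^2(\Delta)$, tending to $+\infty$ at $\partial\Delta$, such that $b\cdot DW+\frac12a:D^2W$ is bounded above on $\Delta\times E$.
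\end{asmp}

The limits $a_\infty$ and $k$ are continuous. We put $a_\infty(p)=a_\infty(p/|p|)$ for $p\ne0$. Assumption \ref{as:a} gives
\begin{equation}\label{cons}
\nu'a(s\nu)\nu\le Cs^{-\gamma}\quad(s>0),\qquad (1+|q|)^{2-\gamma}\le C\,(1+q'a(q)q).
\end{equation}
By compactness, the second smallest eigenvalues of all the matrices $a(q)$ and $a_\infty(\nu)$ are bounded below by some $\sigma_0>0$.

\begin{example}\label{ex:iso}
For a positive definite matrix $\Sigma$, let $a(0)=\Sigma$ and
\[
a(q)=\Sigma-\Big(1-(1+q'\Sigma q)^{-\gamma/2}\Big)\frac{\Sigma qq'\Sigma}{q'\Sigma q}.
\]
The crowd lowers the variance of its own position and leaves uncorrelated positions unaffected. Assumption \ref{as:a} holds, and $a_\infty$ is even. We call the case $\Sigma=I$ \emph{isotropic}. There $a_\infty(\nu)=I-\nu\nu'$.

For any $a$ as in Assumption \ref{as:a}, Assumption \ref{as:b} holds with $W=-\sum_i\log x_i$ and $b=-b_0DW$, where $b_0>n\overline a$. Indeed, with $R=\max_i1/x_i$ we have $|DW|^2\ge(R-n)^2/2$ and $a:D^2W\le n\overline aR^2$.
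\end{example}

\section{Relative arbitrage for a crowd of investors}\label{s:ra}

\subsection{The benchmark and the best response}\label{s:bench}
Following \cite{YI}, fix $\delta\in(0,1]$ and define the benchmark $\mathcal V(T)=\delta+(1-\delta)\overline{V^c(T)}$. An investor with preference $c$ takes the market system and the benchmark as given. She looks for the least initial wealth from which $V^c(T)\ge e^c\mathcal V(T)$ can be achieved a.s. The solution of this problem is classical \cite{FK}.

\begin{prop}\label{p:best}
Fix a market system and an $\mathcal F_T$-measurable $G\ge0$. Every admissible strategy with $V(T)\ge G$ has $V(0)\ge\E[L(T)G]$. If this expectation is finite, exactly one such strategy attains it, and its wealth is $V(t)=\E[L(T)G\,|\,\mathcal F_t]/L(t)$.
\end{prop}

The next condition is necessary for an equilibrium, as Proposition \ref{p:red} shows. Its finite-player form is in \cite[Proposition 3.3]{IY}.

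\begin{asmp}\label{as:c}
$(1-\delta)\ec<1$.
\end{asmp}

Under this assumption we set
\[
\Lambda=\frac{\rho\,\delta\,\ec}{1-(1-\delta)\ec}.
\]
Thus $\Lambda$ is large when the population is large, when the market is thin, or when peer competition is close to its feasible limit.

\subsection{PDE characterization of the wealth of the crowd}\label{s:pde}
Consider the problem
\begin{equation}\label{pde}
g_\tau=\tfrac12a(Dg):D^2g\ \text{ in }(0,\infty)\times\Delta,\qquad g(0,\cdot)=\Lambda\ \text{ on }\Delta,\qquad g=0\ \text{ on }(0,\infty)\times\partial\Delta .
\end{equation}
A solution is required to take values in $[0,\Lambda]$, to be smooth in $(0,\infty)\times\Delta$, and to be continuous on $[0,\infty)\times\overline\Delta$ except at the corner $\{0\}\times\partial\Delta$. Put $\beta=1/(2-\gamma)$.

\begin{prop}\label{p:pde}
Under Assumption \ref{as:a}, problem \eqref{pde} has a unique solution $g=g_\Lambda$. Both $g$ and $h=\Lambda-g$ are positive in $(0,\infty)\times\Delta$, and both are nondecreasing in $\Lambda$. Moreover,
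\begin{equation}\label{est}
|Dg(\tau,x)|\le C_\Lambda(1+\tau^{-\beta}),\qquad h(\tau,x)\le\frac{n\overline a\Lambda\,\tau}{\dist(x,\partial\Delta)^2}.
\end{equation}
\end{prop}

\section{The mean field game and its equilibrium}\label{s:mfg}

\begin{definition}[Strong mean field equilibrium]
An equilibrium is a market system $(m,q)$ together with admissible strategies $(V^c,\xi^c)$ such that:
\begin{itemize}
\item $q=\rho\,\overline{\xi^c}$ holds $dt\otimes d\mathbb P$-a.e., and $\mathcal V(T)<\infty$ a.s.;
\item for each $c$, the strategy $(V^c,\xi^c)$ has the least initial wealth among the admissible strategies whose terminal wealth is at least $e^c\mathcal V(T)$.
\end{itemize}
Equilibria that agree up to null sets are identified.
\end{definition}

\begin{prop}[Fixed point problem]\label{p:red}
If Assumption \ref{as:c} fails, there is no equilibrium. If it holds, a market system belongs to an equilibrium if and only if
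\begin{equation}\label{fix}
Y(t):=\Lambda\,\frac{\E[L(T)\,|\,\mathcal F_t]}{L(t)}\quad\text{satisfies}\quad Y=Y(0)+\int_0^\cdot q\cdot dm .
\end{equation}
In that case $(V^c,\xi^c)=e^c\,(Y,q)/(\rho\,\ec)$, and the wealth of the crowd is $\rho\overline{V^c}=Y\in(0,\Lambda]$.
\end{prop}

The candidate $Y(t)=g(T-t,m(t))$ superhedges the target. To be an equilibrium it must also be the cheapest superhedge. Let $\Q$ be the law of the driftless diffusion
\[
dm=a\big(Dg(T-t,m)\big)^{1/2}dB,\qquad m(0)=x,
\]
stopped when it reaches $\partial\Delta$. It is a bounded martingale, so it extends continuously to $[0,T]$. Let $\zeta$ be its hitting time of $\partial\Delta$, with $\zeta=\infty$ if there is none in $[0,T]$. The next result shows that no wealth is wasted on paths that reach the boundary exactly at time $T$.

\begin{prop}\label{p:corner}
Under Assumption \ref{as:a}, $g(T-t,m(t))\to\Lambda\mathbf 1_{\{\zeta>T\}}$ as $t\uparrow T\wedge\zeta$, $\Q$-a.s. Consequently $g(T,x)=\Lambda\,\Q(\zeta>T)$.
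\end{prop}

\begin{remark}\label{rem:two}
Some restriction on $\gamma$ is needed here. With $\gamma=2$ in Example \ref{ex:iso} we have $q'a(q)q\le1$, so the martingale $g(T-t,m(t))$ has variance at most $T$. If it ended in $\{0,\Lambda\}$ for every $x$, then $g(\Lambda-g)\le T$ would hold on $\{T\}\times\Delta$. For small $T$ this is impossible, since a solution of \eqref{pde} then takes the value $\Lambda/2$.
\end{remark}

\begin{thm}[Existence and uniqueness]\label{thm:eq}
Under Assumptions \ref{as:a}--\ref{as:c}, there is exactly one equilibrium for every $T>0$, $x\in\Delta$ and $\rho>0$. In it, for $t<T$,
\[
Y(t)=g(T-t,m(t)),\qquad q(t)=Dg(T-t,m(t)).
\]
All investors use the portfolio weights $\pi_i=m_i\,(1+(D\log g)_i-m\cdot D\log g)$. With probability one, each of them multiplies her wealth relative to the market by
\[
\mathcal R_\Lambda(T,x):=\Lambda/g_\Lambda(T,x)>1 .
\]
\end{thm}

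\section{The limit of a large crowd}\label{s:limit}

\subsection{The critical horizon}\label{s:flow}
The function $U=g/\Lambda$ solves $U_\tau=\frac12a(\Lambda DU):D^2U$. Letting $\Lambda\to\infty$ suggests the equation
\begin{equation}\label{ls}
v_\tau=\tfrac12a_\infty(Dv):D^2v,\qquad v(0,x)=v_0(x):=\max\big(\min_ix_i,\,-1\big),
\end{equation}
on the affine hull of $\Delta$. Since $a_\infty(p)p=0$, this is the level set equation of a curvature flow. It has a unique continuous viscosity solution $v$ that equals $-1$ outside a compact set (see Appendix \ref{a:limit}). Define
\[
T^*(x)=\sup\{\tau\ge0:v(\tau,x)\ge0\},\qquad x\in\Delta .
\]

\begin{lemma}\label{l:T}
Under Assumption \ref{as:a}, $0<T^*(x)<\infty$. Moreover $v(\tau,x)>0$ for $\tau<T^*(x)$, and $v(\tau,x)<0$ for $\tau>T^*(x)$.
\end{lemma}

\begin{thm}[Capacity of relative arbitrage]\label{thm:main}
Let Assumptions \ref{as:a}--\ref{as:c} hold. Fix the market coefficients, $x\in\Delta$ and $T>0$, and let $\Lambda\uparrow\infty$.
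\begin{enumerate}
\item If $T<T^*(x)$, the equilibrium profit $\Lambda-g_\Lambda(T,x)$ of the crowd increases to a limit $\mathrm{Cap}(T,x)\in(0,\infty)$. Hence
\[
\mathcal R_\Lambda(T,x)=1+\mathrm{Cap}(T,x)/\Lambda+o(1/\Lambda).
\]
\item If $T>T^*(x)$, the equilibrium initial wealth $g_\Lambda(T,x)$ of the crowd increases to a limit $\mathrm{Cost}(T,x)\in(0,\infty)$. Hence
\[
\mathcal R_\Lambda(T,x)\sim\Lambda/\mathrm{Cost}(T,x).
\]
\end{enumerate}
In particular, the equilibrium deflator satisfies $\E[L(T)]\to1$ in the first case and $\E[L(T)]\to0$ in the second.
\end{thm}

\subsection{The surviving arbitrage is model-free}
Let $\mathcal K$ be the closed convex hull of $\{a(q):q\in E\}$. A \emph{$\mathcal K$-market} is a continuous $\Delta$-valued semimartingale $m$, on any stochastic basis, with $d\qv m=A(t)dt$ and $A(t)\in\mathcal K$. Its drift is arbitrary. A relative arbitrage on $[0,T]$ is an admissible strategy with $V(T)\ge V(0)$ a.s. and $V(T)>V(0)$ with positive probability.

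\begin{thm}\label{thm:free}
Let Assumption \ref{as:a} hold, and suppose that $a_\infty(-\nu)=a_\infty(\nu)$. If $T>T^*(x)$, every $\mathcal K$-market started at $x$ admits a relative arbitrage on $[0,T]$. If $T<T^*(x)$, some $\mathcal K$-market started at $x$ admits none.
\end{thm}

The arbitrage-free market in the last statement is obtained by rescaling a limit of the equilibrium measures $\Q$. So the crowd itself generates a worst-case model.

\begin{example}
In the isotropic case of Example \ref{ex:iso}, $T^*$ is the arrival time of the flow of $\partial\Delta$ with speed equal to half the sum of the principal curvatures. Here $\mathcal K=\{A:0\le A\le I,\ \tr A\ge n-2\}$, which is the class of \cite{LSS} with their parameters $k=L=1$. For $n=3$, $T^*$ is the function shown in \cite[Section 4]{LR} to be the sharp horizon for all markets with $\tr\qv m(t)\ge t$. Starting from three equal weights, a growing crowd therefore drives its excess return to zero if $T<\sqrt3/(2\pi)$, and to infinity if $T>\sqrt3/(2\pi)$.
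\end{example}

\section{Discussions}\label{s:disc}

A large crowd can suppress the volatility in one direction, that of its own position. Over short horizons this is enough to keep the risk-neutral weights away from the boundary with high probability, and only a bounded profit remains to be shared. The volatility in the other directions moves the weights along the level sets of the crowd's wealth, and the curvature of these sets pushes the weights outward. Beyond $T^*$ no choice of the suppressed direction can keep them in the simplex.

The feedback is in reduced form. As in \cite{YI}, there is no market clearing condition and no bound from the supply of shares. Our covariance does not depend on the weights themselves, so volatility-stabilized markets are not covered. We prove nothing about the limit at $T=T^*(x)$, or about the equilibria for $\gamma\ge1$. These cases are natural next questions.

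\appendix
\section{Proofs}\label{s:proofs}

\subsection{The best response and the fixed point}

\begin{proof}[Proof of Proposition \ref{p:best}]
Since $dV=\xi'a^{1/2}(dB+\theta\,dt)$, the process $LV$ is a nonnegative local martingale, hence a supermartingale. This gives the inequality. Equality forces $LV$ to be the martingale with terminal value $L(T)G$.

Conversely, define $V$ by the stated formula. Martingale representation and It\^o's formula give $dV=\psi\cdot(dB+\theta\,dt)$ with $\int_0^T|\psi|^2dt<\infty$. Then $\xi=a^{-1/2}\psi$ is $m$-integrable, because $\xi\cdot b=\psi\cdot\theta$. It is unique because $a$ is invertible.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:red}]
In an equilibrium, Proposition \ref{p:best} gives $(V^c,\xi^c)=e^c(V,\xi)$, where $(V,\xi)$ is the optimal strategy for $G=\mathcal V(T)$. Averaging over $c$ gives
\[
\mathcal V(T)=\delta+(1-\delta)\,\ec\,\mathcal V(T).
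\]
As $\delta\le\mathcal V(T)<\infty$, Assumption \ref{as:c} holds and $\mathcal V(T)=\Lambda/(\rho\,\ec)$. Thus $(Y,q)=\rho\,\ec\,(V,\xi)$, which gives \eqref{fix}. Conversely, under \eqref{fix} the stated strategies reproduce $q$ and this benchmark, and they are optimal by Proposition \ref{p:best}. Finally, $0<Y\le\Lambda$ because $L$ is a positive supermartingale.
\end{proof}

\subsection{The Dirichlet problem}

Classical sub- and supersolutions of $g_\tau=\frac12a(Dg):D^2g$ obey the comparison principle, because their gradients agree at an interior maximum of their difference. We also use two standard facts \cite[Chapter VI]{LSU}.
\begin{itemize}
\item If $a$ is smooth, positive definite and constant outside a ball, the problem with zero boundary data and $C_c^\infty$ initial data on a smooth bounded domain has a classical solution.
\item For smooth positive definite $a$, local bounds on a solution and its gradient give local bounds on all its derivatives.
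\end{itemize}
Fix smooth convex domains $O_j\uparrow\Delta$ with $\overline O_j\subset O_{j+1}$. Let $o$ be the barycenter of $\Delta$. If $g$ solves \eqref{pde}, then
\begin{equation}\label{dil}
g^\lambda(\tau,x)=\lambda\,g\big(\tau/\lambda^2,\ o+(x-o)/\lambda\big)
\end{equation}
solves the same problem on $\Delta^\lambda=o+\lambda(\Delta-o)$, with initial value $\lambda\Lambda$.

\begin{proof}[Proof of Proposition \ref{p:pde}]
\textbf{1. Approximation.} Choose $\chi_j\in C_c^\infty(O_j)$ with $0\le\chi_j\le1$ and $\chi_j=1$ on $O_{j-1}$. Consider the problem on $O_j$ with initial value $\Lambda\chi_j$. Comparison with affine functions at supporting hyperplanes, and then with translates, bounds the Lipschitz constant of a solution by that of $\Lambda\chi_j$. This bound does not depend on $a$. We may therefore modify $a$ outside a large ball and obtain a solution $g_j$ of the original equation. By comparison, $0\le g_j\le g_{j+1}\le\Lambda$.

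\textbf{2. Gradient bound.} Let $\phi(\tau,r)=2\Lambda(1-e^{-\mu r})$, where $\mu=1+K\tau^{-\beta}$, and put $\alpha=\underline a(1+\phi_r)^{-\gamma}$. Where $\phi\le\Lambda$ we have $r\le1/\mu$ and $\alpha\ge\underline a(1+2\Lambda)^{-\gamma}\mu^{-\gamma}$. Since $\beta(3-\gamma)=1+\beta$, for large $K$ we have $2|\mu_\tau|<\underline a(1+2\Lambda)^{-\gamma}\mu^{3-\gamma}$. Therefore
\begin{equation}\label{one}
\phi_\tau>\tfrac12\alpha\,\phi_{rr}\quad\text{wherever }\phi\le\Lambda .
\end{equation}
Also $\phi_{rr}<0$ and $\phi\ge\Lambda\min(1,\mu r)$. We claim that
\begin{equation}\label{two}
g_j(\tau,x)\le\phi(\tau,\dist(x,\partial O_j)),\qquad g_j(\tau,x)-g_j(\tau,y)\le\phi(\tau,|x-y|).
\end{equation}
Both inequalities hold for small $\tau$, since $g_j$ is Lipschitz and $\mu\to\infty$. Let $r(x)$ be the distance to a supporting hyperplane of $O_j$. By \eqref{one}, $\phi(\tau,r(x))$ is a strict supersolution wherever it is at most $\Lambda$. This proves the first inequality.

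If the second fails, the difference of its two sides has a positive maximum over some bounded time interval. At that point $x\ne y$ and $\phi<\Lambda$. Both $x$ and $y$ are interior, by the first inequality. With $e=(x-y)/|x-y|$, the gradients of $g_j$ at $x$ and $y$ equal $\phi_re$. Let $M=D^2g_j(\tau,x)-D^2g_j(\tau,y)$. Moving $x$ and $y$ together gives $M\le0$. Moving them in opposite directions along $e$ gives $e'Me\le4\phi_{rr}$. Hence
\[
\phi_\tau\le\tfrac12a(\phi_re):M\le\tfrac12\alpha\tr M\le2\alpha\phi_{rr},
\]
which contradicts \eqref{one}. So \eqref{two} holds, and $|Dg_j|\le2\Lambda\mu$.

\textbf{3. Conclusion.} The limit $g=\lim g_j$ is a smooth solution of the equation, satisfies the gradient bound, and vanishes continuously on the lateral boundary. Let $r<\dist(x_0,\partial\Delta)$. On the ball of radius $r$ about $x_0$, the function
\[
\Lambda\big(1-(|x-x_0|^2+n\overline a\tau)/r^2\big)
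\]
is a subsolution, and it lies below $g_j$ for large $j$ by comparison. This proves the second bound in \eqref{est} and the initial condition.

The strong maximum principle gives $0<g<\Lambda$. For $\Lambda<\widetilde\Lambda$, comparison of the approximations gives $g_\Lambda\le g_{\widetilde\Lambda}\le g_\Lambda+\widetilde\Lambda-\Lambda$. Finally, let $\tilde g$ be another solution and let $\lambda>1$. For small $\eta>0$ we have $g^\lambda(\eta,\cdot)\ge\Lambda$ on $\overline\Delta$, so $\tilde g\le g^\lambda(\cdot+\eta,\cdot)$. Letting $\eta\downarrow0$ and $\lambda\downarrow1$ gives $\tilde g\le g$. The reverse inequality follows by symmetry.
\end{proof}

\subsection{The boundary at the terminal time}

Put $\ell=(2-\gamma)/\gamma$. Then $\beta\ell=1/\gamma$, and $\ell>1$ because $\gamma<1$.

\begin{lemma}\label{l:layer}
Let $x_0\in\partial\Delta$ have exactly one zero coordinate. Let $y(x)$ be the distance to the hyperplane of the corresponding face, let $e=Dy$, and set $A_0=(k(e)\ell^{1-\gamma})^{1/\gamma}$. Suppose that $(\tau,x)\to(0,x_0)$ along a sequence in $(0,\infty)\times\Delta$, with $y=o(\sqrt\tau)$ and $h(\tau,x)\to h_0<\Lambda$. Then $\liminf y/\tau^\beta>0$, and:
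\begin{enumerate}
\item if $h_0>0$, then $\limsup y/\tau^\beta<\infty$;
\item if $h_0=0$, then $h(\tau,x)\,(y/\tau^\beta)^\ell\to A_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The profit solves $h_\tau=\frac12a(-Dh):D^2h$. For $A>0$ let
\[
\Phi(\tau,z)=A\tau^{1/\gamma}z^{-\ell},\qquad s=-\Phi_z=A\ell\,(\tau/z^2)^{1/\gamma}.
\]
A direct computation gives
\begin{equation}\label{vss}
\tfrac12k(e)s^{-\gamma}\Phi_{zz}=(A_0/A)^\gamma\,\Phi_\tau,\qquad \sqrt\tau\,\Phi_\tau=(A/\gamma)(\tau/z^2)^{\ell/2}.
\end{equation}
In particular $\Phi_\tau\le C/\sqrt\tau$ on any region where $s$ is bounded.

\emph{Lower barrier.} Let $A<A_0$ and $\eta>0$, and define $R$ by $AR^{-\ell}=\Lambda$. Consider
\[
\underline h=\Phi(\tau,y+\eta+R\tau^\beta)-K\sqrt\tau .
\]
Its time derivative is at most $\Phi_\tau-K/(2\sqrt\tau)$. Its diffusion term is $\frac12e'a(se)e\,\Phi_{zz}\ge0$. By \eqref{vss} and Assumption \ref{as:a}, this term is at least $\Phi_\tau$ when $s$ exceeds some $s_0$. For $s\le s_0$ the time derivative is negative if $K$ is large, independently of $\eta$. So $\underline h$ is a subsolution. It is at most $\Lambda$ and tends to $0$ uniformly as $\tau\downarrow0$. Comparison and $\eta\downarrow0$ give
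\begin{equation}\label{low}
h\ge A\,(y/\tau^\beta+R)^{-\ell}-K\sqrt\tau .
\end{equation}

\emph{Upper barrier.} Let $A>A_0$. Complete $y$ to orthonormal coordinates $(y,u)$ centered at $x_0$, and choose $r$ such that $\{0<y\le r,\ |u|_\infty\le r\}\subset\Delta$. For $\varepsilon\in(0,1)$ and a standard normal variable $G$, put
\[
\psi(\tau,u)=2\varepsilon\sum_{i=1}^{n-2}\E\big[(|u_i+\sqrt{\overline a\tau}\,G|-r/2)^+\big].
\]
This function is convex in $u$ and satisfies $\psi_\tau=\frac12\overline a\tr D^2\psi$ and $|D\psi|\le2\varepsilon\sqrt n$. It is at least $\varepsilon r$ when $|u|_\infty=r$. It is $o(\tau^\beta)$ as $\tau\downarrow0$, uniformly for $|u|_\infty\le r/4$.

Let $z=y-\psi-\eta$ and $\overline h=\Phi(\tau,z)+K\sqrt\tau$ on the region
\[
\{0<\tau<1,\ |u|_\infty<r,\ y<\varepsilon r,\ z>0\}.
\]
With $N=Dz$ we have $-D\overline h=sN$, and
\[
\overline h_\tau-\tfrac12a(sN):D^2\overline h
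=\Phi_\tau-\tfrac12\Phi_{zz}\,N'a(sN)N+\frac K{2\sqrt\tau}+s\big(\psi_\tau-\tfrac12a(sN):D^2\psi\big).
\]
The last term is nonnegative. For small $\varepsilon$ the vector $N$ is close to $e$, so $N'a(sN)N\le(A/A_0)^\gamma k(e)s^{-\gamma}$ when $s$ exceeds some $s_0$. The first two terms then have a nonnegative sum, by \eqref{vss}. For $s\le s_0$ their sum is at least $-C/\sqrt\tau$, by \eqref{cons} and \eqref{vss}. So $\overline h$ is a supersolution for large $K$, independently of $\eta$.

We check the parabolic boundary. The closure of the region does not meet $\{|u|_\infty=r\}$. At positive times $\overline h\to\infty$ as $z\downarrow0$. As $\tau\downarrow0$ we have $h\to0$, since $y>\eta$. On $\{y=\varepsilon r\}$ we have $h\le K\sqrt\tau$ for large $K$, by \eqref{est}. Comparison and $\eta\downarrow0$ give, near $(0,x_0)$ and for $y>\psi$,
\begin{equation}\label{up}
h\le A\,\big((y-\psi)/\tau^\beta\big)^{-\ell}+K\sqrt\tau .
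\end{equation}

\emph{Conclusion.} Since $h_0<\Lambda$, \eqref{low} gives $\liminf y/\tau^\beta>0$, and so $\psi=o(y)$. Now \eqref{up} gives the first assertion. If $h_0=0$, then \eqref{low} gives $y/\tau^\beta\to\infty$. Multiply \eqref{low} and \eqref{up} by $(y/\tau^\beta)^\ell$, and note that $\sqrt\tau\,(y/\tau^\beta)^\ell=(y/\sqrt\tau)^\ell\to0$. Letting $A\to A_0$ from both sides gives the second assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:corner}]
We work under $\Q$ and write $\tau=T-t$ and $q=Dg(\tau,m(t))$. The process $H(t)=h(\tau,m(t))$, stopped at $\zeta$, is a bounded martingale. So it has a limit $H(T)$, and $\qv H(T)<\infty$. The data in \eqref{pde} give $H(T)=\Lambda$ on $\{\zeta<T\}$ and $H(T)=0$ on $\{\zeta>T\}$. We must show that $\{\zeta=T,\ H(T)<\Lambda\}$ is null. The formula for $g(T,x)$ then follows by taking expectations. All limits below are as $t\uparrow T$.

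\textbf{1. A vanishing weight is $o(\sqrt\tau)$.} We have $\E^\Q[m_i(T)^2|\mathcal F_t]\le m_i(t)^2+\overline a\tau$. By the Cauchy--Schwarz inequality,
\[
\Q(m_i(T)>0\,|\,\mathcal F_t)\ge\frac{m_i(t)^2}{m_i(t)^2+\overline a\tau}.
\]
L\'evy's zero--one law gives $m_i(t)=o(\sqrt\tau)$ a.s. on $\{m_i(T)=0\}$.

\textbf{2. Only one weight vanishes.} For $i\ne j$ let $S=m_i+m_j$ and $F=\{\zeta=T,\ S(T)=0\}$. Since $n\ge3$, the gradients of $x_i$ and $x_j$ span a plane in $E$. At most one eigenvalue of $a$ is below $\sigma_0$. Hence $d\qv{m_i}+d\qv{m_j}\ge\sigma_1dt$ before $\zeta$, for a constant $\sigma_1>0$.

Fix $t$ and $\varepsilon$, and suppose that $t<\zeta$ and $S(t)<\varepsilon\sqrt\tau$. Let $\varsigma$ be the minimum of $T$, $\zeta$ and the first time after $t$ at which $S$ reaches the fixed level $\varepsilon\sqrt\tau$. Optional stopping for $m_i^2+m_j^2$ gives $\sigma_1\E^\Q[\varsigma-t|\mathcal F_t]\le\varepsilon^2\tau$. Since $F\subset\{\varsigma=T\}\cup\{S(\varsigma)=\varepsilon\sqrt\tau\}$, we get
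\[
\Q(F\,|\,\mathcal F_t)\le\frac{\varepsilon^2}{\sigma_1}+\frac{S(t)}{\varepsilon\sqrt\tau}.
\]
On $F$ the left side tends to $1$, and the last term tends to $0$ by Step 1. Taking $\varepsilon^2<\sigma_1$ shows that $\Q(F)=0$.

Thus Lemma \ref{l:layer} applies along almost every path in $\{\zeta=T,\ H(T)<\Lambda\}$. Fix a face and consider the paths that end on it. The constants below may depend on the path. Write $y$ for $y(m(t))$, and before $T\wedge\zeta$ set
\[
M^1=\int\frac{dy}y,\qquad M^2=\int\frac{dH}H,\qquad s=\log(1/\tau).
\]
Every continuous local martingale $M$ satisfies $|M|=o(\qv M)+O(1)$ a.s. Since $\log y=\log y(0)+M^1-\frac12\qv{M^1}$ tends to $-\infty$, we have $\qv{M^1}\sim-2\log y$. By Step 1 and the lemma, eventually $\tau^\beta/C\le y\le\sqrt\tau$. So
\begin{equation}\label{M1}
\qv{M^1}=O(s),\qquad\liminf\qv{M^1}/s\ge1 .
\end{equation}

\textbf{3. The case $0<H(T)<\Lambda$.} Here $y\le C\tau^\beta$. By Assumption \ref{as:a} and \eqref{cons},
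\[
(1+|q|)^{-\gamma}\tau^{-2\beta}dt\le C\,d\qv{M^1},\qquad(1+|q|)^{2-\gamma}dt\le C\,(dt+d\qv H).
\]
Raise the two densities on the left to the powers $1-\gamma/2$ and $\gamma/2$. Their product is $1/\tau$. H\"older's inequality gives
\[
s+\log T=\int_0^t\frac{dr}{T-r}\le C\,\qv{M^1}^{1-\gamma/2}\big(T+\qv H(T)\big)^{\gamma/2}=O(s^{1-\gamma/2}),
\]
a contradiction.

\textbf{4. The case $H(T)=0$.} By the lemma,
\[
N:=\log H+\ell\log y+s/\gamma-\log A_0\to0 .
\]
Since $y=o(\sqrt\tau)$, this implies $H\ge\sqrt\tau$ eventually. As above $\qv{M^2}\sim-2\log H$, so
\begin{equation}\label{M2}
\limsup\qv{M^2}/s\le1 .
\end{equation}
The martingale part of $N$ is $M=M^2+\ell M^1$, and $\qv M=O(s)$. Its finite variation part $J$ has total variation $O(s)$. It\^o's formula gives
\[
\qv M=N^2-N(0)^2-2\int N\,dJ-2\int N\,dM .
\]
Because $N\to0$, the first integral is $o(s)$. The second has quadratic variation $o(s)$, so it is $o(s)$ as well. Hence $\qv M=o(s)$. By the Kunita--Watanabe inequality,
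\[
\ell\,\qv{M^1}^{1/2}\le\qv{M^2}^{1/2}+\qv M^{1/2}.
\]
Together with \eqref{M1} and \eqref{M2} this gives $\ell\le1$, a contradiction.
\end{proof}

\subsection{Mean field equilibrium}

Let $\zeta_j$ be the exit time of $m$ from $O_j$, with $\zeta_j=\infty$ if there is none in $[0,T]$. We only consider $j$ with $x\in O_j$. In a market system, $\zeta_j=\infty$ for large $j$, a.s.

\begin{lemma}\label{l:L}
Consider a market system in which $Y=Y(0)+\int q\cdot dm$ takes values in $[0,\Lambda]$. Then $L$ stopped at $\zeta_j$ is a martingale on $[0,T]$.
\end{lemma}

\begin{proof}
Before $\zeta_j$ we have $|\theta|^2\le C(1+|q|)^\gamma\le C(1+q'aq)$, by \eqref{cons}. Let $\varsigma$ be the minimum of $T\wedge\zeta_j$ and the time at which $\int|\theta|^2dt$ reaches $R$. Under the probability measure $\widetilde{\mathbb P}=L(\varsigma)\cdot\mathbb P$, the stopped process $Y$ is a bounded martingale. So $\widetilde\E\int_0^\varsigma q'aq\,dt\le\Lambda^2$. By Markov's inequality,
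\[
\E[L(T\wedge\zeta_j)]\ge\widetilde{\mathbb P}\Big(\int_0^\varsigma|\theta|^2dt<R\Big)\ge1-C/R .
\]
Let $R\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eq}]
\textbf{1. Existence.} Insert $q=Dg(T-t,m)$ into \eqref{sde}. The coefficients are locally Lipschitz on $[0,T)\times\Delta$, so there is a pathwise unique local strong solution. By Assumption \ref{as:b}, $W(m(t))-Ct$ is a local supermartingale that is bounded below. Hence almost every path stays in a compact subset of $\Delta$. The solution therefore extends continuously to $[0,T]$, with values in $\Delta$.

By It\^o's formula, $Y(t)=g(T-t,m(t))$ satisfies $dY=q\cdot dm$ on $[0,T)$, and $Y(T)=\Lambda$. Since $2-\gamma>1$, \eqref{cons} gives $2\Lambda|q\cdot b|\le C+\frac12q'aq$ before $\zeta_j$. It\^o's formula for $Y^2$ then yields, for $t<T$,
\[
\E\int_0^{t\wedge\zeta_j}q'aq\,dr\le\Lambda^2+CT+\tfrac12\,\E\int_0^{t\wedge\zeta_j}q'aq\,dr .
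\]
Both sides are finite by \eqref{est}. It follows that $\int_0^Tq'aq\,dt<\infty$ a.s., and hence $\int_0^T(|q\cdot b|+|\theta|^2)dt<\infty$. So $(m,q)$ is a market system, and $dY=q\cdot dm$ on $[0,T]$.

By Lemma \ref{l:L} and Girsanov's theorem, under $L(T\wedge\zeta_j)\cdot\mathbb P$ the process $m$ stopped at $\zeta_j$ has the same law as under $\Q$. By Proposition \ref{p:corner},
\[
\E[L(T)]=\lim_j\E[L(T);\zeta_j>T]=\lim_j\Q(\zeta_j>T)=\Q(\zeta>T)=g(T,x)/\Lambda .
\]
The supermartingale $LY$ thus has constant expectation and is a martingale. This is \eqref{fix}.

\textbf{2. Uniqueness.} Let $(m,q,Y)$ satisfy \eqref{fix}. Let $\phi$ be smooth on $[0,T]\times\overline\Delta$, and for either choice of sign put
\[
\Gamma=\pm\big(Y-\phi(T-t,m)\big),\qquad p=D\phi(T-t,m),\qquad \Theta=(q-p)'a(q)(q-p).
\]
Suppose that $\phi$ solves the equation in \eqref{pde} wherever $\Gamma>0$. There,
\[
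\pm d\Gamma=(q-p)\cdot dm+\tfrac12\big(a(p)-a(q)\big):D^2\phi\,dt .
\]
The coefficient of $dt$ is bounded in absolute value by $C\sqrt\Theta$. For $|q|\le\sup|D\phi|+1$ this follows from the smoothness and positivity of $a$. For larger $q$ it holds because $a$ is bounded and $\Theta$ is bounded away from zero. By It\^o's formula,
\[
d(\Gamma^+)^2+C^2(\Gamma^+)^2dt\ \ge\ \pm2\Gamma^+(q-p)\cdot dm+\mathbf 1_{\{\Gamma>0\}}\big(C\Gamma^+-\sqrt\Theta\big)^2dt .
\]
So $S=e^{C^2t}L\,(\Gamma^+)^2$ is a nonnegative local submartingale.

For the upper bound, take the plus sign and $\phi=g^\lambda(\cdot+\eta,\cdot)$ from \eqref{dil}, with $\lambda>1$. Choose $\eta>0$ so small that $\phi(0,\cdot)\ge\Lambda$ on $\overline\Delta$. Then $S(T)=0$ and $S\le e^{C^2T}\Lambda LY$. Since $LY$ is a martingale, $S$ is a true submartingale, and so $S=0$.

For the lower bound, take the minus sign and $\lambda<1$, and extend $g^\lambda$ by zero outside $\Delta^\lambda$. Let $\phi=\vartheta\big(g^\lambda(\cdot+\eta,\cdot)-\varepsilon\big)$. Here $\vartheta$ is smooth and nondecreasing, equals the identity on $[0,\infty)$, and is constant on $(-\infty,-\varepsilon/2]$. Then $\phi$ is smooth, and it solves the equation where it is positive. If $O_j$ contains the closure of $\Delta^\lambda$, then $S(T\wedge\zeta_j)=0$. As $S\le CL$, Lemma \ref{l:L} gives $S=0$ up to $\zeta_j$. Letting $j\to\infty$ gives $S=0$ on $[0,T]$.

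Now let $\varepsilon,\eta\downarrow0$ and $\lambda\to1$. We obtain $Y(t)=g(T-t,m(t))$ for $t<T$. Comparing martingale parts gives $q=Dg(T-t,m)$ a.e. Pathwise uniqueness identifies $m$ with the process of Step 1. The remaining assertions follow from Propositions \ref{p:red} and \ref{p:pde}.
\end{proof}

\subsection{The large-crowd limit}\label{a:limit}

The operator in \eqref{ls} is continuous for $Dv\ne0$, degenerate elliptic and geometric, and it is bounded by $C|D^2v|$. We use the following facts about such operators \cite{CGG}, \cite[Chapters 2--4]{G}. They concern bounded functions that, on bounded time intervals, are constant outside a compact set.
\begin{itemize}
\item Every continuous initial function of this kind has a continuous viscosity solution.
\item An upper semicontinuous subsolution stays below a lower semicontinuous supersolution if it does so initially.
\item Composition with a continuous nondecreasing function preserves sub- and supersolutions.
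\item At a point where a test function has $D\phi=0$, it suffices to test the case $D^2\phi=0$. The subsolution inequality then reads $\phi_\tau\le0$ (see also \cite{BaG}).
\end{itemize}
Comparison with translates shows that $v$ is $1$-Lipschitz in $x$. Since $v_0$ is a minimum of stationary solutions, $-1\le v\le v_0\le1$. In particular, $v(\tau,x)>0$ implies $x\in\Delta$.

\begin{proof}[Proof of Lemma \ref{l:T}]
By continuity, $T^*(x)>0$. Since $\tr a_\infty\ge\sigma_0$, the function $\max(R-|y-o|^2-\sigma_0\tau,-1)$ is a supersolution. For large $R$ it lies above $v_0$ at time zero. So $T^*(x)<\infty$.

Fix $x\in\Delta$ and $\lambda>1$. The function
\[
\tilde v(\tau,y)=\max\Big(\lambda v\big(\tau/\lambda^2,\ x+(y-x)/\lambda\big)-(\lambda-1)v_0(x),\ -1\Big)
\]
is a solution. Concavity of $y\mapsto\min_iy_i$ gives $\tilde v(0,\cdot)\ge v_0$, hence $\tilde v\ge v$. Taking $y=x$, we see that $v(\tau,x)\ge0$ implies $v(\tau/\lambda^2,x)>0$. The lemma follows.
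\end{proof}

The main theorem rests on an estimate that does not involve the size of the solution.

\begin{lemma}[Universal bound]\label{l:univ}
Let $\tilde a$ satisfy Assumption \ref{as:a}. Let $w$ be a continuous viscosity subsolution of $w_\tau=\frac12\tilde a_\infty(Dw):D^2w$ that is $1$-Lipschitz in $x$ and has $|w|\le1$. Let $f\ge0$ be bounded and upper semicontinuous. Both functions are defined for all $\tau\ge0$ and all $x$ in the affine hull of $\Delta$. Suppose that:
\begin{enumerate}
\item at least one of the sets $\{w>0\}$ and $\{f>0\}$ is bounded in $x$;
\item at every point where $w>0$ and $f>0$ we have $\tau>0$, and near that point $f$ is a smooth solution of $f_\tau=\frac12\tilde a(-Df):D^2f$.
\end{enumerate}
Then for all $\varepsilon,T>0$ we have $f\le C(\tilde a,\varepsilon,T)$ on $\{w\ge\varepsilon,\ \tau\le T\}$.
\end{lemma}

\begin{proof}
Put $r=1/\gamma-1>0$, $\eta=\varepsilon/(4T)$, $\varkappa=\varepsilon^3/32$ and $P(z)=|z|^4/(4\varkappa)$. For $K>0$ define $\omega\in(0,\infty]$ by $f=K\omega^{-r}$, and let
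\[
\Psi(\tau,x,y)=w(\tau,x)-\omega(\tau,y)-P(x-y)-\eta\tau .
\]
We show that $\Psi\le\varepsilon/2$ if $K$ is large, depending only on $\tilde a$, $\varepsilon$ and $T$. Taking $x=y$ then gives $\omega\ge\varepsilon/4$ on the set in question, that is, $f\le K(4/\varepsilon)^r$.

Suppose that $\sup\Psi>\varepsilon/2$. By the first hypothesis and semicontinuity, the supremum is attained at some $(\hat\tau,\hat x,\hat y)$. There $w(\hat\tau,\hat x)>\varepsilon/2$ and $\omega(\hat\tau,\hat y)<1$. The inequality $\Psi(\hat\tau,\hat x,\hat y)\ge\Psi(\hat\tau,\hat y,\hat y)$ gives $|\hat x-\hat y|^3\le4\varkappa=(\varepsilon/2)^3$. So $w(\hat\tau,\hat y)>0$. By the second hypothesis, $\hat\tau>0$ and $\omega$ is smooth near $(\hat\tau,\hat y)$.

Let $p=DP(\hat x-\hat y)$ and $\kappa=3\varkappa^{-1/3}|p|^{2/3}$. Then $|p|\le4$ and $0\le D^2P(\hat x-\hat y)\le\kappa I$. Maximality in $y$ gives $D\omega=p$ and $M:=D^2\omega\ge-\kappa I$ at $(\hat\tau,\hat y)$. Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $M$ with eigenvalues above $\kappa$. Substitute $y=\hat y+(I-\Pi)(x-\hat x)$ in $\Psi$. This produces a test function that touches $w$ from above at $(\hat\tau,\hat x)$. Its time derivative is $\omega_\tau+\eta$, its gradient is $p$, and its Hessian is
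\[
N=(I-\Pi)M(I-\Pi)+\Pi\,D^2P\,\Pi .
\]
By the choice of $\Pi$, we have $N\le M$ and $-\kappa I\le N\le\kappa I$.

Put $s=Kr\,\omega^{-1/\gamma}\ge Kr$, so that $-Df=sp$. In terms of $\omega$, the equation for $f$ reads
\[
\omega_\tau=\tfrac12\tilde a(sp):M-\frac{p'\tilde a(sp)p}{2\gamma\,\omega}.
\]
If $p=0$, then $N=0$ and $M\ge0$. So $\omega_\tau\ge0$, whereas the subsolution property gives $\omega_\tau+\eta\le0$. Hence $p\ne0$, and $\omega_\tau+\eta\le\frac12\tilde a_\infty(p):N$. By \eqref{cons},
\[
p'\tilde a(sp)p\le C|p|^{2-\gamma}s^{-\gamma}\le CK^{-\gamma}\omega .
\]
Let $\epsilon(R)=\sup_{|q|\ge R}|\tilde a(q)-\tilde a_\infty(q)|$ for $R>0$. This function is bounded and tends to $0$ as $R\to\infty$. Combining the relations above and using $N\le M$, we obtain
\[
\eta\le\tfrac12\big(\tilde a_\infty(p)-\tilde a(sp)\big):N+CK^{-\gamma}
\le C\varkappa^{-1/3}\sup_{0<t\le4}t^{2/3}\epsilon(Krt)+CK^{-\gamma}.
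\]
The right side does not depend on $f$ or $w$, and it tends to $0$ as $K\to\infty$. For large $K$ this is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
First apply Lemma \ref{l:univ} with $\tilde a=a$, $w=v$ and $f=\Lambda-g_\Lambda$, where $f=\Lambda$ off $\Delta$ for all $\tau\ge0$. The hypotheses hold because $v>0$ implies $x\in\Delta$, and $f(0,\cdot)=0$ on $\Delta$. If $T<T^*(x)$, then $v(T,x)>0$ by Lemma \ref{l:T}. So $\Lambda-g_\Lambda(T,x)$ is bounded uniformly in $\Lambda$.

Next take $\tilde a(q)=a(-q)$, $w=-v$ and $f=g_\Lambda$, where $f=0$ off $\overline\Delta$ and $f(0,\cdot)=\Lambda$ on $\overline\Delta$. The hypotheses hold because $w(0,\cdot)\le0$ on $\overline\Delta$, and $f>0$ at a positive time implies $x\in\Delta$. If $T>T^*(x)$, then $w(T,x)>0$. So $g_\Lambda(T,x)$ is bounded uniformly in $\Lambda$.

By Proposition \ref{p:pde}, the bounded quantity is in each case positive and nondecreasing in $\Lambda$. It therefore has a finite positive limit. The remaining statements follow from Theorem \ref{thm:eq} and $\E[L(T)]=g_\Lambda(T,x)/\Lambda$.
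\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:free}]
Let $\mathcal P_x$ be the set of laws of continuous martingales on $[0,\infty)$ that start at $x$ and have covariance density in $\mathcal K$. Since $\mathcal K$ is compact and convex, $\mathcal P_x$ is weakly compact \cite[Lemma 2.3]{LSS}. Let $\mathcal S$ be the set of $(\tau,x)$ such that, under some law in $\mathcal P_x$, the path stays in $\overline\Delta$ on $[0,\tau]$ a.s.

\textbf{1. Short horizons.} Let $T<T_1<T^*(x)$. Take the measures $\Q$ for the horizon $T_1$, and continue the paths after $T_1\wedge\zeta$ as Brownian motions with covariance $a(0)$. The resulting laws belong to $\mathcal P_x$. By Proposition \ref{p:corner} and the first bound in the preceding proof, which uses only Assumption \ref{as:a},
\[
\Q(\zeta>T_1)=g_\Lambda(T_1,x)/\Lambda\to1 .
\]
Under any weak limit point, $m$ therefore stays in $\overline\Delta$ on $[0,T_1]$. With $\lambda^2=T_1/T$, the martingale $x+(m(\lambda^2t)-x)/\lambda$ stays in $\Delta$ on $[0,T]$, and it is a $\mathcal K$-market. Admissible wealth processes in this market are supermartingales, so it has no relative arbitrage.

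\textbf{2. Long horizons.} Suppose that a $\mathcal K$-market started at $x$ has no relative arbitrage on $[0,T]$. Then it is a martingale under an absolutely continuous probability measure \cite[Theorem 1.4]{DS}; see \cite[proof of Theorem 3.1]{LR}. So $(T,x)\in\mathcal S$.

Let $\chi=0$ on $\mathcal S$ and $\chi=-1$ elsewhere. We show that $\chi$ is a subsolution of the equation in \eqref{ls}, by an argument like that of \cite[Section 3.1]{LSS}. Since $\chi(0,\cdot)\le v_0$, comparison then gives $v(T,x)\ge0$, that is, $T\le T^*(x)$.

By compactness of the sets of laws, $\mathcal S$ is closed. So $\chi$ is upper semicontinuous, and only points of $\mathcal S$ need to be tested. Let $\phi$ touch $\chi$ from above at $(\tau_0,x_0)\in\mathcal S$, with $\tau_0>0$. Then $\phi(\tau_0,x_0)=0$, and $\phi\ge0$ at nearby points of $\mathcal S$. Take a law in $\mathcal P_{x_0}$ under which $m$ stays in $\overline\Delta$ until $\tau_0$. Conditioning at rational times and using the closedness of $\mathcal S$, we get $(\tau_0-t,m(t))\in\mathcal S$ for all $t\le\tau_0$, a.s.

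Suppose that, at $(\tau_0,x_0)$, we have $\phi_\tau>\frac12A:D^2\phi$ for every $A\in\mathcal K$ with $A\,D\phi=0$. By compactness of $\mathcal K$, there is $\kappa>0$ such that
\[
-\phi_\tau+\tfrac12A:D^2\phi-\tfrac\kappa2\,D\phi'A\,D\phi<0\qquad\text{for all }A\in\mathcal K
\]
in a neighborhood of that point. Stop the process $1-\exp(-\kappa\phi(\tau_0-t,m(t)))$ when $(\tau_0-t,m(t))$ leaves a small such neighborhood. This process is nonnegative, starts at $0$ and has strictly negative drift, which is impossible.

Hence $\phi_\tau\le\frac12A:D^2\phi$ for some $A\in\mathcal K$ with $A\,D\phi=0$. If $D\phi=0$ and $D^2\phi=0$, this says $\phi_\tau\le0$. If $D\phi\ne0$, write $A$ as a convex combination of matrices from the compact set $\{a(q):q\in E\}\cup\{a_\infty(\nu):|\nu|=1\}$. Each matrix with positive weight annihilates $D\phi$, so it equals $a_\infty(D\phi)$ or $a_\infty(-D\phi)$. By evenness, $A=a_\infty(D\phi)$. Thus $\chi$ is a subsolution.
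\end{proof}

\end{document}
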